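\documentclass[journal]{IEEEtran}
\usepackage{bm}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{{\mathbb E}}

\begin{document}

\title{Weight-Selection Based Over-the-Air Federated Learning: A Short Convergence Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the convergence theorem of Zhang, Xiao, Pang, Wang, and Poor for federated learning (FL) with broadband over-the-air aggregation, in which every edge node is given a weight between zero and one. The original proof first treats node selection. It then represents fractional weights by random mini-batches and imports a sampling error bound from the optimization literature. We show that one identity for weighted averages replaces this whole reduction, and that the rest is the textbook analysis of gradient descent. The resulting proof quotes no outside result and covers node selection and arbitrary real weights at once. It also halves every error term of the original one-round bound. Finally, we recover the companion theorem for non-convex losses and give an example in which our bound is an equality.
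\end{abstract}

\section{Introduction}
\IEEEPARstart{F}{ederated} learning (FL) over a wireless network is often limited by the uplink, which has to carry a gradient from every edge node in every training round. Over-the-air computation eases this burden by letting the channel add the gradients \cite{Zhu}, but its accuracy is then dictated by the weakest link. One remedy is to strengthen the links with an intelligent reflecting surface (IRS) and to drop the nodes that remain weak \cite{Liu}. Zhang \emph{et al.} \cite{Zhang} proposed to keep such nodes with reduced weights $q_k \in [0,1]$. Their main convergence result \cite[Theorem 3]{Zhang} bounds the expected optimality gap in terms of the total weight and the receiver noise. Its restriction to binary weights is their node-selection result \cite[Theorem 1]{Zhang}.

The closest earlier analysis is that of Friedlander and Schmidt \cite[Lemma 2.1 and Section 3.1]{FS}. They bounded the error made by averaging gradients over a subset of the samples, and derived the noiseless, binary-weight case of the recursion proved below. Liu \emph{et al.} \cite{Liu} adapted this analysis to IRS-assisted FL with node selection. Ajalloeian and Stich \cite{AS} studied general gradient errors made of a bias and a zero-mean noise. However, the bound on the bias is a hypothesis in \cite{AS}, and its coefficient relative to the gradient must be less than one. No such restriction is made in \cite[Theorem 3]{Zhang}.

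The step specific to weight selection is therefore to bound the bias caused by fractional weights. For this purpose, the proof of \cite[Lemma 1]{Zhang} draws a random mini-batch of $q_k D$ out of the $D$ samples at each node and defines an auxiliary error vector. It identifies the mean of that vector with the bias, applies the subset bound of \cite{FS} to each realization, and ends with Jensen's inequality. As written, this needs every $q_k D$ to be an integer. Other analyses of non-uniform aggregation introduce a reweighted loss function and compare it with the true one through a distance between weight vectors \cite{Rodio, Abrar}. They assume that each local loss is smooth, which \cite{Zhang} does not, and they arrive at different bounds.

\begin{table*}[!t]
\centering
\caption{Treatment of the aggregation bias in the closest proofs.}\label{Table-Comparison}
\begin{tabular}{|c|c|c|c|c|}
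\hline
\textbf{Proof} & \cite{FS} & \cite{AS} & \cite{Zhang} & This Paper \\
\hline
\textbf{Weights Covered} & Binary & Not Modeled & $q_k D$ an Integer & All $q_k \in [0,1]$ \\
\hline
\textbf{Bias Bound} & Subset and Complement & Assumed & Mini-Batches + \cite{FS} + Jensen & Identity \eqref{Eq-Identity} \\
\hline
\textbf{Auxiliary Randomness} & No & No & Yes & No \\
\hline
\end{tabular}
\end{table*}

To avoid these constructions, we center the local gradients at their \emph{weighted} mean. The retained weights then cancel, and only the missing weights $1-q_k$ are left. We claim no novelty for this as a fact about averages. For binary weights it is the classical formula for nonresponse bias \cite[Ch.~13]{Cochran}, and a regrouping of \cite[Eq.~(3.1)]{FS}. Similar estimates are derived through total variation distance in robust statistics, e.g., in \cite[Lemmas 5 and 6]{Oliveira}. Our point is that the identity makes the reduction in \cite{Zhang} unnecessary. Table \ref{Table-Comparison} compares the proofs, and our contributions are the following.

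1) We give a self-contained proof of \cite[Theorems 1 and 3]{Zhang} for all real weights. The mini-batches, the auxiliary error vector, the unbiasedness computation, the subset bound, and Jensen's inequality are all replaced by \eqref{Eq-Identity}. The remaining steps are the standard ones of \cite{Polyak, FS, AS}, and we write them out.

2) The proof halves the selection and noise terms of each round, and it also yields the non-convex result \cite[Theorem 2]{Zhang}. A quadratic example attains our main bound.

Section \ref{Section-Model} sets up the model, Section \ref{Section-Convergence} contains the proof and its consequences, and Section \ref{Section-Conclusions} concludes.

\section{System Model}\label{Section-Model}
This section recalls the parts of the model in \cite{Zhang} on which the theorem depends.

\subsection{Weight-Selection Based FL}
Each of $K$ edge nodes stores $D$ samples. Let $f_{k,i}(\bm w)$ be the loss of the model $\bm w \in {\mathbb R}^d$ on sample $i$ of node $k$. The local and global losses are
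\begin{equation*}
    F_k = \frac{1}{D}\sum_{i=1}^D f_{k,i}, \qquad F = \frac{1}{K}\sum_{k=1}^K F_k.
\end{equation*}
In round $l$, node $k$ computes $\bm g_k^{[l]} = \nabla F_k(\bm w^{[l]})$ and is given a weight $q_k^{[l]} \in [0,1]$. The server aims to receive
\begin{equation}\label{Eq-Weighted}
    \tilde{\bm g}^{[l]} = \frac{1}{Q^{[l]}}\sum_{k=1}^K q_k^{[l]}\bm g_k^{[l]}, \qquad Q^{[l]} = \sum_{k=1}^K q_k^{[l]} > 0.
\end{equation}
We write $\epsilon_l = 1 - Q^{[l]}/K$ for the fraction of weight that is missing. Node selection is the case in which the weights are the indicator of a set ${\cal S}^{[l]}$, so that $Q^{[l]} = |{\cal S}^{[l]}|$.

\subsection{Broadband Over-the-Air Aggregation}
The $d = NT$ coordinates are indexed by a sub-channel $j \le N$ and a time slot $t \le T$. Omitting $l$ for the moment, let $h_{k,j}$ be the effective channel of node $k$, including the IRS path, and let $m_j$ be the receive factor. Let $\bar g_k$ be the mean of the entries of $\bm g_k$, which the server knows. Node $k$ sends $q_k([\bm g_k]_{j,t} - \bar g_k)/(m_j h_{k,j})$. The server multiplies the received sum by $m_j$, adds $\sum_k q_k \bar g_k$, and divides by $Q$. This produces $[\tilde{\bm g}]_{j,t} + m_j n_{j,t}/Q$, where the noise $n_{j,t} \sim {\cal CN}(0, 1/\textsf{SNR})$ is independent of the past.

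Since the model is real, the server keeps the real part. With learning rate $\eta$, the update is
\begin{equation}\label{Eq-Update}
    \bm w^{[l+1]} = \bm w^{[l]} - \eta\big(\tilde{\bm g}^{[l]} + \bm z^{[l]}\big).
\end{equation}
All that we use about the noise vector $\bm z^{[l]}$ is
\begin{equation}\label{Eq-Noise}
    \E_l\big[\bm z^{[l]}\big] = \bm 0, \qquad \E_l\big[\|\bm z^{[l]}\|^2\big] \le \sigma_l^2,
\end{equation}
where $\E_l$ conditions on everything determined before the transmission in round $l$, and
\begin{equation*}
    \sigma_l^2 = \frac{d}{\textsf{SNR}\,(Q^{[l]})^2}\max_{j \le N}\big|m_j^{[l]}\big|^2.
\end{equation*}
As in \cite{Zhang}, the channels and the totals $Q^{[l]}$ are regarded as given. The individual weights, the IRS phases, and the receive factors may depend on the past.\footnote{The bounds in \cite{Zhang} treat $\sigma_l^2$ as a constant, in which case $\E[\sigma_l^2] = \sigma_l^2$ below. In general, we take $\E[\sigma_l^2]$ and $\E[F(\bm w^{[1]})]$ to be finite.}

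\section{Convergence Analysis of Weight-Selection Based FL}\label{Section-Convergence}
We now state the hypotheses of \cite{Zhang} and prove the convergence theorem from them.

\subsection{Assumptions}
\begin{assumption}
\emph{$F$ is $\mu$-strongly convex for some $\mu > 0$: for all $\bm x, \bm y$,}
\begin{equation}\label{Eq-Convex}
    F(\bm x + \bm y) - F(\bm x) \ge \nabla F(\bm x)^T \bm y + \frac{\mu}{2}\|\bm y\|^2.
\end{equation}
\end{assumption}
\begin{assumption}
\emph{$\nabla F$ is $\rho$-Lipschitz for some $\rho > 0$, so that, for all $\bm x, \bm y$,}
\begin{equation}\label{Eq-Smooth}
    F(\bm x + \bm y) - F(\bm x) \le \nabla F(\bm x)^T \bm y + \frac{\rho}{2}\|\bm y\|^2.
\end{equation}
\end{assumption}
\begin{assumption}
\emph{There are $\gamma_1 \ge 0$ and $\gamma_2 \ge 1$ such that, for all $k$, $i$, and $\bm w$,}
\begin{equation}\label{Eq-Growth}
    \|\nabla f_{k,i}(\bm w)\|^2 \le \gamma_1 + \gamma_2\|\nabla F(\bm w)\|^2.
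\end{equation}
\end{assumption}

Comparing \eqref{Eq-Convex} with \eqref{Eq-Smooth} shows that $\mu \le \rho$. We denote a minimizer of $F$ by $\bm w^\star$ and the optimality gap by $\Delta_l = F(\bm w^{[l]}) - F(\bm w^\star)$.

\subsection{Convergence Analysis}
Fix a round $l$, drop the superscript $[l]$, and let $\bm g = \nabla F(\bm w) = \frac{1}{K}\sum_k \bm g_k$ be the true gradient. We begin with the bias.

\begin{lemma}\label{Lemma-Bias}
\emph{Under Assumption 3,}
\begin{equation*}
    \|\tilde{\bm g} - \bm g\| \le 2\epsilon_l G, \qquad G = \sqrt{\gamma_1 + \gamma_2\|\bm g\|^2}.
\end{equation*}
\end{lemma}
\begin{IEEEproof}
By \eqref{Eq-Weighted}, $\sum_k q_k(\tilde{\bm g} - \bm g_k) = \bm 0$. Hence
\begin{equation}\label{Eq-Identity}
    \tilde{\bm g} - \bm g = \sum_{k=1}^K \frac{1}{K}(\tilde{\bm g} - \bm g_k) = \sum_{k=1}^K \frac{1 - q_k}{K}(\tilde{\bm g} - \bm g_k).
\end{equation}
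The last coefficients are nonnegative and sum to $\epsilon_l$. Both $\tilde{\bm g}$ and $\bm g_k$ are convex combinations of sample gradients, so $\|\tilde{\bm g} - \bm g_k\| \le 2G$ by \eqref{Eq-Growth}.
\end{IEEEproof}

Next, let $\eta = 1/\rho$ and put $\bm x = \bm w$, $\bm y = -(\tilde{\bm g} + \bm z)/\rho$ in \eqref{Eq-Smooth}. By \eqref{Eq-Noise} and Lemma \ref{Lemma-Bias},
\begin{align}\label{Eq-Descent}
    & 2\rho\big(\E_l[\Delta_{l+1}] - \Delta_l\big) \nonumber \\
    & \qquad \le \|\tilde{\bm g}\|^2 - 2\bm g^T\tilde{\bm g} + \sigma_l^2 \nonumber \\
    & \qquad = \|\tilde{\bm g} - \bm g\|^2 - \|\bm g\|^2 + \sigma_l^2 \nonumber \\
    & \qquad \le 4\epsilon_l^2\big(\gamma_1 + \gamma_2\|\bm g\|^2\big) - \|\bm g\|^2 + \sigma_l^2.
\end{align}
This leads directly to the main theorem.

\begin{theorem}\label{Theorem-Main}
\emph{Let Assumptions 1--3 hold and let $\eta = 1/\rho$. For every $L \ge 1$,}
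\begin{equation}\label{Eq-Main}
    \E[\Delta_{L+1}] \le \E[\Delta_1]\prod_{l=1}^L \lambda^{[l]} + \sum_{l=1}^L \Psi^{[l]}\prod_{l'=l+1}^L \lambda^{[l']},
\end{equation}
\emph{where}
\begin{equation*}
    \lambda^{[l]} = 1 - \frac{\mu}{\rho} + 4\gamma_2\epsilon_l^2, \qquad
    \Psi^{[l]} = \frac{4\gamma_1\epsilon_l^2 + \E[\sigma_l^2]}{2\rho}.
\end{equation*}
\end{theorem}
\begin{IEEEproof}
Put $\bm x = \bm w$ in \eqref{Eq-Convex} and \eqref{Eq-Smooth}, and minimize both sides over $\bm y$. The left sides have minimum $-\Delta_l$, and the right sides have minima $-\|\bm g\|^2/(2\mu)$ and $-\|\bm g\|^2/(2\rho)$. Thus
\begin{equation}\label{Eq-Sandwich}
    2\mu\Delta_l \le \|\bm g\|^2 \le 2\rho\Delta_l.
\end{equation}
In \eqref{Eq-Descent}, use the upper bound for $\gamma_2\|\bm g\|^2$ and the lower bound for the subtracted $\|\bm g\|^2$. Taking expectations gives $\E[\Delta_{l+1}] \le \lambda^{[l]}\E[\Delta_l] + \Psi^{[l]}$. Since $\lambda^{[l]} \ge 0$, induction on $L$ gives \eqref{Eq-Main}.
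\end{IEEEproof}

Theorem 3 of \cite{Zhang} is the inequality \eqref{Eq-Main} with the larger coefficients
\begin{equation}\label{Eq-Original}
    \tilde\lambda^{[l]} = 1 - \frac{\mu}{\rho} + 8\gamma_2\epsilon_l^2, \qquad \tilde\Psi^{[l]} = 2\Psi^{[l]}.
\end{equation}
It follows because all quantities on the right of \eqref{Eq-Main} are nonnegative. Binary weights give Theorem 1 of \cite{Zhang}. No lower bound on $Q^{[l]} > 0$ has been imposed.\footnote{The zero mean of the noise serves only to improve the constants. Without it, the third line of \eqref{Eq-Descent} reads $\E_l[\|\tilde{\bm g} - \bm g + \bm z\|^2] - \|\bm g\|^2$, which is at most $2\|\tilde{\bm g} - \bm g\|^2 + 2\sigma_l^2 - \|\bm g\|^2$. The same proof then gives exactly \eqref{Eq-Original}.}

Now take a constant total weight, so that $\epsilon_l = \epsilon$, and suppose that $a = 1 - 4\gamma_2\epsilon^2$ is positive. The gradient terms in \eqref{Eq-Descent} add up to $-a\|\bm g\|^2$. As in \cite{AS}, the lower bound in \eqref{Eq-Sandwich} alone then gives \eqref{Eq-Main} with $\lambda^{[l]}$ replaced by $1 - a\mu/\rho \in [0,1)$. If $\E[\sigma_l^2] \le \sigma^2$ for all $l$, summing the geometric series yields
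\begin{equation}\label{Eq-Limit}
    \limsup_{L \to \infty}\E[\Delta_{L+1}] \le \frac{4\gamma_1\epsilon^2 + \sigma^2}{2\mu a}.
\end{equation}
The condition $4\gamma_2\epsilon^2 < 1$ does not involve $\mu/\rho$, whereas \eqref{Eq-Original} contracts only if $8\gamma_2\epsilon^2 < \mu/\rho$. For node selection, a condition free of $\mu/\rho$ already appears in \cite{Liu}.

\subsection{Extension to Non-Convex Losses}
Convexity was not used in \eqref{Eq-Descent}, so the same inequality also controls the average squared gradient norm.

\begin{theorem}\label{Theorem-NonConvex}
\emph{Let $F$ have a minimizer, let Assumptions 2 and 3 hold, and let $\eta = 1/\rho$. If $\epsilon_l = \epsilon$ for all $l$ and $a = 1 - 4\gamma_2\epsilon^2 > 0$, then}
\begin{align}\label{Eq-NonConvex}
    \frac{1}{L}\sum_{l=1}^L \E\big[\|\nabla F(\bm w^{[l]})\|^2\big] & \le \frac{2\rho\,\E[\Delta_1]}{aL} + \frac{4\gamma_1\epsilon^2}{a} \nonumber \\
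    & \quad + \frac{1}{aL}\sum_{l=1}^L \E[\sigma_l^2].
\end{align}
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{Appendix-NonConvex}.
\end{IEEEproof}

Theorem 2 of \cite{Zhang} is the binary-weight case, with the last two terms doubled and with $a$ replaced by the smaller number $1 - 8\gamma_2\epsilon^2$, whose positivity is implicit there. It is therefore implied by \eqref{Eq-NonConvex}.

\subsection{A Case of Equality}
The coefficient $4$ in $\lambda^{[l]}$ cannot be lowered, as the next result shows.

\begin{proposition}\label{Proposition-Equality}
\emph{Let $K_0$ be an integer with $K/2 < K_0 \le K$. There are quadratic losses satisfying Assumptions 1--3 with $\mu = \rho$ and $\gamma_1 = 0$, and weights of total $K_0$, for which \eqref{Eq-Main} is an equality for every $L$ and every $\bm w^{[1]}$, provided that the noise attains the bound in \eqref{Eq-Noise}.}
\end{proposition}
\begin{IEEEproof}
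See Appendix \ref{Appendix-Equality}.
\end{IEEEproof}

\section{Conclusions}\label{Section-Conclusions}
We have proved the convergence theorems of \cite{Zhang} without passing through random mini-batches or node subsets. With unit weights and no noise, Theorem \ref{Theorem-Main} is the classical linear rate of gradient descent. The general case adds only the identity \eqref{Eq-Identity} and a variance term to the classical proof. The wireless design enters through $Q^{[l]}$ and $\sigma_l^2$ alone, so the argument applies to any aggregation scheme that satisfies \eqref{Eq-Update} and \eqref{Eq-Noise}.

\appendices
\section{}\label{Appendix-NonConvex}
With $\epsilon_l = \epsilon$, inequality \eqref{Eq-Descent} reads
\begin{equation*}
    a\|\nabla F(\bm w^{[l]})\|^2 + 2\rho\,\E_l[\Delta_{l+1}] \le 2\rho\Delta_l + 4\gamma_1\epsilon^2 + \sigma_l^2.
\end{equation*}
All terms are nonnegative, and by induction they have finite expectations. Take expectations and sum over $l = 1, \ldots, L$, so that the gaps telescope. Discarding $\E[\Delta_{L+1}] \ge 0$ and dividing by $aL$ gives \eqref{Eq-NonConvex}.

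\section{}\label{Appendix-Equality}
Let $\epsilon = 1 - K_0/K$ and $c = 1/(1 - 2\epsilon) \ge 1$. Give the first $K_0$ nodes weight $1$ and sample losses $c\rho\|\bm w\|^2/2$. Give the other nodes weight $0$ and sample losses $-c\rho\|\bm w\|^2/2$. Then $F(\bm w) = \rho\|\bm w\|^2/2$, and Assumptions 1--3 hold with $\mu = \rho$, $\gamma_1 = 0$, and $\gamma_2 = c^2$. Since $\tilde{\bm g} = c\rho\bm w$ and $1 - c = -2\epsilon c$, the update \eqref{Eq-Update} becomes
\begin{equation*}
    \bm w^{[l+1]} = -2\epsilon c\,\bm w^{[l]} - \bm z^{[l]}/\rho.
\end{equation*}
The noise has zero mean and second moment $\sigma_l^2$, so
\begin{equation*}
    \E[\Delta_{l+1}] = 4\gamma_2\epsilon^2\,\E[\Delta_l] + \frac{\E[\sigma_l^2]}{2\rho} = \lambda^{[l]}\E[\Delta_l] + \Psi^{[l]}.
\end{equation*}
Iterating gives equality in \eqref{Eq-Main}.

\end{document}
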